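# A Counting Proof of the Minimax Lower Bound for Transfer Learning in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When labeled target data are scarce, one hopes to make up the shortfall with data from a related source. The paper *Fundamental Limits of Transfer Learning in Binary Classifications* limits this hope with a minimax lower bound in terms of the sample sizes, the VC dimension and a transfer distance. Its proof combines a multiple testing theorem, a Gilbert–Varshamov packing and Kullback–Leibler estimates. We prove the bound by evaluating two finite sums and applying the Cauchy–Schwarz inequality once, with no other outside result. The same half-page argument gives explicit constants, raises the probability of a large error from about $0.02$ to $1-e^{-d/32}$ in VC dimension $d$, and covers any number of sources. It also gives the correct order of the minimax risk, which can be much larger than the original bound.

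## 1 Introduction

Labels for a new classification task are often expensive, while labels for a related task may be plentiful. Transfer learning uses the second task, the *source*, to help with the first, the *target*. A basic question is how small a target error any algorithm can guarantee when the tasks are known to be similar.

*Fundamental Limits of Transfer Learning in Binary Classifications*, cited below as FLTL, measures similarity by the target excess risk of the best source hypothesis. Suppose this distance is at most $\Delta$, the hypothesis class has VC dimension $d\ge 10$, and there are $n_S$ source and $n_T$ target examples. Theorem 1 of FLTL says that every algorithm, on some such pair of tasks, has excess risk above a constant multiple of

$$\epsilon=\left(\frac{n_T}{d}+\frac{n_S}{d+n_S\Delta}\right)^{-1/2} \tag{1.1}$$

with probability at least $(3-2\sqrt2)/8$. Since an excess risk is at most 1, the rate must be read as $\min\{1,\epsilon\}$; see Remark 1.

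We give a direct proof that rests on two observations. First, the distance depends on the source only through its best hypothesis. We can therefore use a noisier copy of the target as the source, and $\Delta$ drops out of the construction. Second, when labels are noisy, the probabilities of the possible data sets have a small sum of squares. They cannot then place much mass on the few cases in which the algorithm answers well.

Our contributions are the following.

- We prove Theorem 1 of FLTL from first principles, without a packing, a testing lemma, entropy or Kullback–Leibler divergence.
- The proof gives a stronger statement. It holds for all $d\ge1$ and $\Delta\ge0$, with probability $1-e^{-d/32}$ and with the optimal rate $\min\{1,\sqrt{d/n_T}\}$.
- The multiple source bound, Theorem 2 of FLTL, follows without a second construction.

## 2 Prior works

The proof in FLTL builds on Hanneke & Kpotufe (2019). It uses two auxiliary points and different source and target marginals, both depending on $\Delta$. It then passes to a Gilbert–Varshamov packing, bounds a Kullback–Leibler divergence through a lemma on Bernoulli variables, and applies Theorem 2.5 of Tsybakov (2009). None of these steps is needed here.

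Giving the source the same best classifier as the target but a weaker signal is an idea from Hanneke & Kpotufe (2019). Their Theorem 1, taken with a large transfer exponent, already yields the rate $\sqrt{d/n_T}$ at transfer distance zero when $d\ge9$ and $n_T\ge4d$. We therefore claim no novelty for that rate. Their proof also goes through packing and divergence estimates. Cai & Wei (2021) and Reeve et al. (2021) prove nonparametric transfer lower bounds with Assouad's lemma.

For $n_S=0$ the theorem is the classical agnostic lower bound of Vapnik & Chervonenkis (1974), so any self-contained proof must establish that bound too. We use its standard family of noisy labels on a shattered set. The usual analysis isolates each point, proves a testing bound for a biased coin, and sums over the points (Anthony & Bartlett, 1999; Kontorovich & Pinelis, 2019). A further step turns the resulting expectation into a probability. The simplest earlier proof we know is that of Arunachalam & de Wolf (2018). It uses the size of a Hamming ball, a Fano-type entropy bound, subadditivity of mutual information, and an estimate of the information in one example. We keep the ball count, which we prove in one line. An exact sum of squares and Cauchy–Schwarz replace the other three steps.

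That use of Cauchy–Schwarz is an instance of a known principle, which goes back to strong converses in channel coding (Arimoto, 1973). It is the order-two case of the Hölder bound in Esposito et al. (2024) and Esposito (2026, Remark 3.11), and the latter paper also treats approximate recovery in Hamming distance. Related bounds appear in Guntuboyina (2011), Chen et al. (2016) and Venkataramanan & Johnson (2018). Duchi & Wainwright (2013) use ball counts in place of packings. Our contribution is to show that this principle, with a suitable source, reduces the whole transfer theorem to a short calculation.

## 3 Problem formulation

The setting is that of FLTL. Let $\mathcal H$ be a class of functions $\chi\to\{0,1\}$ with finite VC dimension $d$. Let $\mathbb P$ and $\mathbb Q$ be source and target distributions on $\chi\times\{0,1\}$. An estimator $\hat h$ maps independent samples $S_{\mathbb P}\sim\mathbb P^{n_S}$ and $S_{\mathbb Q}\sim\mathbb Q^{n_T}$ to a classifier. We allow it to be randomized and to return classifiers outside $\mathcal H$. Let $h_S^*$ and $h_T^*$ minimize the classification error over $\mathcal H$ under $\mathbb P$ and $\mathbb Q$, respectively.

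**Definition 1** *(Excess risk) A classifier $h$ has target excess risk*
$$\mathcal E_T(h)=\mathbb Q[h(x)\ne y]-\mathbb Q[h_T^*(x)\ne y].$$

**Definition 2** *(Transfer distance) The distance from source to target is $\rho(\mathbb P,\mathbb Q)=\mathcal E_T(h_S^*)$.*

For the pairs we construct, the minimizers exist and $\rho$ does not depend on which ones are chosen. We use the convention $1/0=\infty$.

## 4 Main results

Throughout, write
$$r=\min\Big\{1,\sqrt{d/n_T}\Big\}.$$

**Theorem 1** *Let $d\ge1$, $n_S,n_T\ge0$ and $\Delta\ge0$. For every estimator $\hat h$ there is a pair $(\mathbb P,\mathbb Q)$ with $\rho(\mathbb P,\mathbb Q)=0\le\Delta$ such that*

$$\operatorname{Prob}\Big(\mathcal E_T(\hat h)>\frac r{20}\Big)\ge 1-e^{-d/32}. \tag{4.1}$$

*In particular, if $d\ge10$ and $\epsilon$ is given by (1.1), this pair satisfies*

$$\operatorname{Prob}\Big(\mathcal E_T(\hat h)>\frac{\min\{1,\epsilon\}}{20}\Big)>\frac14>\frac{3-2\sqrt2}{8}, \tag{4.2}$$

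*and*

$$\inf_{\hat h}\ \sup_{\rho(\mathbb P,\mathbb Q)\le\Delta}\mathbb E\big[\mathcal E_T(\hat h)\big]\ge\frac{\min\{1,\epsilon\}}{80}. \tag{4.3}$$

**Remark 1** *(Relation to the original statement)* FLTL states its bound with $\epsilon$ in place of $\min\{1,\epsilon\}$, and its proof assumes $c_1\epsilon\le1/2$ for a constant $c_1$. Some such restriction is necessary: for $n_S=n_T=1$ and $\Delta=0$, the rate $\epsilon=\sqrt{d/2}$ is unbounded, whereas $\mathcal E_T\le1$.

On any range $\epsilon\le K$ with $K\ge1$, we have $\min\{1,\epsilon\}\ge\epsilon/K$. Thus (4.2) and (4.3) give the untruncated statements on every range where they can hold with a universal constant. The constant $1/80$ also exceeds the value $(3-2\sqrt2)/48$ in Remark 3 of FLTL.

**Remark 2** *(Sharpness)* Under the usual measurability conditions, empirical risk minimization on the target sample alone has expected excess risk at most $C\sqrt{d/n_T}$ for every $\mathbb Q$, with $C$ universal (Talagrand, 1994). Together with (4.1), this shows that the minimax risk in (4.3) has order $r$ for all $n_S$ and $\Delta$. A particular source may be very useful, but a bound on $\rho$ alone does not improve the worst-case rate. Our proofs do not use this remark.

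**Remark 3** *(Other choices of source)* The argument does not depend on making the source nearly useless. It also works with $\mathbb P=\mathbb Q$, at the rate given by (1.1) for $\Delta=0$. It can likewise produce pairs at distance exactly $\Delta$. Both variants are given in Section 6.3.

We next consider an estimator that receives independent samples from several sources.

**Theorem 2** *Let $d\ge1$, and consider $N\ge1$ sources with sample sizes $n_{S_1},\dots,n_{S_N}$ and distance bounds $\Delta_1,\dots,\Delta_N\ge0$. For every estimator there are $\mathbb P_1,\dots,\mathbb P_N,\mathbb Q$ with $\rho(\mathbb P_j,\mathbb Q)=0$ for all $j$ such that (4.1) holds. If $d\ge10$, then (4.2) and (4.3) hold with*

$$\epsilon=\Big(\frac{n_T}{d}+\sum_{j=1}^N\frac{n_{S_j}}{d+n_{S_j}\Delta_j}\Big)^{-1/2},$$

*the supremum being over tuples with $\rho(\mathbb P_j,\mathbb Q)\le\Delta_j$ for all $j$.*

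**Remark 4** *(Number of sources)* FLTL requires $d\ge N+9$, because its construction spends a shattered point on each source. Here $N$ is unrestricted.

## 5 Proof outline

Hide a labeling $w\in\{0,1\}^d$ on $d$ shattered points, and let both tasks report its bits with noise. To have small excess risk, the estimator must recover at least three quarters of the bits. For each data set, its answer does so for at most a fraction $e^{-d/8}$ of all labelings. For each labeling, the sum of squared probabilities of the data sets is at most $e^{d/16}$ times its value for the uniform distribution. By Cauchy–Schwarz, the average success probability is at most $\sqrt{e^{-d/8}e^{d/16}}=e^{-d/32}$. Section 6.1 gives the complete proof.

## 6 Appendix

### 6.1 Proof of Theorem 1

**Distributions.** Let $x_1,\dots,x_d$ be shattered by $\mathcal H$. For $w\in\{0,1\}^d$ and $0<t\le1$, define

$$D_{w,t}(x_i,w_i)=\frac{1+t}{2d},\qquad D_{w,t}(x_i,1-w_i)=\frac{1-t}{2d}\qquad(i=1,\dots,d).$$

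Take $\mathbb Q_w=D_{w,a}$ and $\mathbb P_w=D_{w,b}$, where $a=r/5$ and $b=1/(7\sqrt{n_S+1})$. Then

$$n_Ta^2+n_Sb^2\le\frac d{25}+\frac1{49}\le\frac d{16}. \tag{6.1}$$

**Transfer distance.** Let $k(h,w)$ be the number of $i$ with $h(x_i)\ne w_i$. Under $D_{w,t}$, a classifier $h$ has error $(1-t)/2+t\,k(h,w)/d$. By shattering, the minimizers in $\mathcal H$ for either task are exactly those with $k(h,w)=0$. Hence

$$\rho(\mathbb P_w,\mathbb Q_w)=0,\qquad \mathcal E_T(h)=a\,k(h,w)/d. \tag{6.2}$$

**Counting successes.** Suppose first that $\hat h$ is deterministic. Let $Z$ be the set of all $(2d)^{n_S+n_T}$ ordered data sets on these points, and let

$$G=\{(w,z)\in\{0,1\}^d\times Z:\ k(\hat h(z),w)\le d/4\}.$$

For any fixed $h$, summing bit by bit gives $\sum_w3^{-k(h,w)}=(4/3)^d$. Since $(27/16)^2>e$,

$$|G|\le\sum_{z}\sum_w3^{\,d/4-k(\hat h(z),w)}=|Z|\,2^d\Big(\frac{16}{27}\Big)^{d/4}\le|Z|\,2^de^{-d/8}. \tag{6.3}$$

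**Sum of squares.** The squares of the $2d$ masses of $D_{w,t}$ add up to $(1+t^2)/(2d)$. Let $p_w=\mathbb P_w^{n_S}\times\mathbb Q_w^{n_T}$. Multiplying over the examples, then using $1+u\le e^u$ and (6.1), we get

$$\sum_zp_w(z)^2=\frac{(1+b^2)^{n_S}(1+a^2)^{n_T}}{|Z|}\le\frac{e^{d/16}}{|Z|}. \tag{6.4}$$

**Cauchy–Schwarz.** By (6.2), (6.3) and (6.4),

$$\sum_w\operatorname{Prob}_w\Big(\mathcal E_T(\hat h)\le\frac a4\Big)=\sum_{(w,z)\in G}p_w(z)\le\Big(|G|\sum_{w,z}p_w(z)^2\Big)^{1/2}\le2^de^{-d/32}.$$

For a randomized estimator, the resulting bound holds for each value of its random seed, and hence after averaging over the seed. One of the $2^d$ terms on the left is therefore at most $e^{-d/32}$. Since $a/4=r/20$, this proves (4.1).

Dropping the nonnegative source term in (1.1) shows that $r\ge\min\{1,\epsilon\}$. For $d\ge10$ we have $e^{-d/32}<3/4$, which gives (4.2). The excess risk in (6.2) is nonnegative, so (4.2) implies (4.3). ∎

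### 6.2 Proof of Theorem 2

Set $n_S=\sum_jn_{S_j}$. Given an estimator for $N$ sources, split a single source sample of size $n_S$ into consecutive blocks of sizes $n_{S_1},\dots,n_{S_N}$, and run the estimator on these blocks and the target sample. Theorem 1 supplies a pair $(\mathbb P,\mathbb Q)$ for this procedure. Taking every $\mathbb P_j=\mathbb P$ gives (4.1). Again $r\ge\min\{1,\epsilon\}$, so (4.2) and (4.3) follow as before. ∎

### 6.3 Additional details for Remark 3

Neither variant below is needed for Theorems 1 and 2.

**Identical tasks.** Section 6.1 shows that, for some $w$, $\mathcal E_T(\hat h)>a/4$ with probability at least $1-e^{-d/32}$, whenever $a,b\in(0,1]$ satisfy $n_Ta^2+n_Sb^2\le d/16$. Another valid choice is

$$a=\frac{\min\{1,\epsilon\}}5,\qquad b=a\sqrt{\frac d{d+n_S\Delta}},$$

for which $n_Ta^2+n_Sb^2=a^2d/\epsilon^2\le d/25$. This gives (4.2) and (4.3) directly, and $\mathbb P_w=\mathbb Q_w$ when $\Delta=0$.

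**Distance exactly $\Delta$.** Let $0<\Delta<1$ and $d\ge2$. Build $\mathbb P_w$ and $\mathbb Q_w$ as in Section 6.1 on $x_1,\dots,x_{d-1}$, with $d-1$ in place of $d$. With $\delta$ denoting a point mass, set

$$\mathbb P'_w=(1-\Delta)\mathbb P_w+\Delta\,\delta_{(x_d,0)},\qquad \mathbb Q'_w=(1-\Delta)\mathbb Q_w+\Delta\,\delta_{(x_d,1)}.$$

The best source and target hypotheses agree with $w$ on the first $d-1$ points and differ at $x_d$. Hence $\rho(\mathbb P'_w,\mathbb Q'_w)=\Delta$.

Primed samples can be simulated from unprimed ones without knowing $w$: independently overwrite each example by the appropriate labeled point with probability $\Delta$. An estimator for the primed problem thus yields a randomized estimator for the unprimed one. The excess risk of any classifier under $\mathbb Q'_w$ is at least $1-\Delta$ times its excess risk under $\mathbb Q_w$. By Section 6.1, for some $w$ the primed pair satisfies

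$$\operatorname{Prob}\Big(\mathcal E_T(\hat h)>\frac{1-\Delta}{20}\min\Big\{1,\sqrt{(d-1)/n_T}\Big\}\Big)\ge1-e^{-(d-1)/32}.$$
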